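# One Teleportation Is Enough: A Single Gradient Step Can Reach Any Small Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling the neurons of a network changes its parameters but not the function it computes. Teleportation uses this freedom to influence training, and it has not been known how much influence is available. We show that the rescaling can dictate the outcome completely. Take a fully connected LeakyReLU network with Gaussian weights whose width and depth are of order $s+d$. With high probability, for every ReLU network with $s$ neurons there is a rescaling after which one step of SGD produces exactly that function on $[0,1]^d$. The learning rate, the loss and the training example are arbitrary, provided the example and its gradient are nonzero. For $s\ge d$, the number of neurons is optimal up to a constant factor. Consequently, one teleportation can make SGD converge in one step to any prescribed small interpolant. We also exhibit a learning problem on which two teleportations, chosen without knowledge of the target, reduce the number of SGD steps from $\Omega(d)$ to $O(\log d)$.

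## 1 Introduction

Parameters related by a symmetry define the same function, yet gradient descent treats them differently. Teleportation exploits this by moving along the symmetry orbit between gradient steps (Armenta et al., 2023; Zhao et al., 2022). Zhao et al. (2024) study three questions about it: whether it speeds up convergence, whether it can improve generalization, and when a single teleportation is enough.

The existing answers are partial. For nonconvex losses, their bound has the same rate as SGD and strengthens the notion of stationarity. Their condition for one teleportation to keep a gradient flow optimal is verified for quadratics. Their evidence on generalization is experimental. Mishkin et al. (2025) obtain faster rates for convex losses with stable Hessians, using an oracle that searches a whole level set. None of these results says which solutions the symmetries of a neural network make reachable.

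One might expect few. The rescaling group has only one parameter per neuron. It cannot change the function, any activation pattern, or the sign of any entry of the gradient. We prove that, in a standard randomly initialized network, these restrictions still leave every small network reachable. Our contributions are:

- a proof that one teleportation and one SGD step reach every network with $s$ neurons exactly, with a matching lower bound on the size of the trained network;
- a polynomial-time algorithm that computes such a teleportation to any accuracy;
- a proof that one orbit contains starting points that generalize perfectly and starting points that fail almost everywhere, and an exponential separation between SGD with and without teleportation;
- extensions to mini-batches, full-batch gradient descent, and adaptive optimizers.

Our teleportations are chosen for the target and do not maximize the gradient norm. The results describe what teleportation can achieve, and Section 6 discusses what they leave open.

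## 2 Related Work

**Rescaling and teleportation.** The sensitivity of gradient descent to rescaling motivated Path-SGD (Neyshabur et al., 2015), and Lebeurrier et al. (2026) choose a rescaling to improve conditioning. In two-layer models, the imbalance between layers is known to change the implicit bias (Azulay et al., 2021). Rosati et al. (2026) show that fine-tuning time can vary along an orbit. Leroy et al. (2026) compare the dynamics at different points of an orbit and express rescalings as learning rates. That correspondence is our starting point. To our knowledge, no earlier work shows that the choice of orbit point can select an arbitrary final function.

**Expressivity of random networks.** Strong lottery ticket theorems approximate a target by pruning a random network (Malach et al., 2020; Pensia et al., 2020). Tuning only biases also gives universal approximation (Williams et al., 2024). The closest result is by Giannou et al. (2023), who reconstruct a target exactly by tuning the scales and shifts of normalization layers. We share with them the idea of using large shifts to make neurons linear. In all these works, the chosen variables edit the function directly. Here they leave it unchanged, and every edit must be made by a gradient step whose signs we cannot choose.

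**Universality of gradient descent.** With specially designed weights, one gradient step can approximate any one-shot learner (Finn & Levine, 2018), and SGD can simulate any efficient learning algorithm (Abbe & Sandon, 2020; Abbe et al., 2021). Gloaguen et al. (2025) train models whose behavior changes after fine-tuning. Our networks start as ordinary Gaussian networks, up to a symmetry. Section 4.2 adapts the idea of Abbe and Sandon of using trainable parameters as memory. Its lower bound is the rotation argument of Ng (2004) and Warmuth et al. (2021).

## 3 Theoretical Guarantees for One Teleportation

**Networks.** Fix $\alpha\in(0,1)$ and let $\sigma(z)=\max(z,\alpha z)$. We consider networks with $L$ hidden layers of width $N$ and a scalar output:
$$a^0=x\in\mathbb R^d,\qquad a^l=\sigma(W^la^{l-1}+b^l),\qquad f_w(x)=W^{L+1}a^L+b^{L+1}.$$
At a *Gaussian initialization*, the biases are zero and the weights are independent centered Gaussians whose positive variance depends only on the layer. This includes the He initialization. Constants $C,c>0$ depend only on $\alpha$.

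**Teleportation.** A group element $g$ assigns a number $g_v>0$ to each hidden neuron, with $g_v=1$ at the inputs and the output. It acts by
$$W_{vu}\mapsto g_vW_{vu}/g_u,\qquad b_v\mapsto g_vb_v,$$
and $f_{g\cdot w}=f_w$. This is the positive diagonal part of the group used by Zhao et al. (2024), on which their action is an exact symmetry. Teleporting and then taking one step on a loss $\mathcal L$ gives
$$w^+(g)=g\cdot w-\eta\nabla\mathcal L(g\cdot w).$$

**Targets.** Let $\mathcal N_s$ be the set of functions computed by feedforward ReLU networks with at most $s$ neurons. Each neuron, and the output, may use any affine function of the input and of all earlier neurons. Depth and weights are unrestricted.

### 3.1 Teleportation and one step of SGD

**Theorem 3.1** (One teleportation is enough). *Let $N\ge C(s+d)$ and $L\ge4(s+d)+C$, and fix $x_0\in[0,1]^d\setminus\{0\}$. With probability at least $1-e^{-cN}$ over a Gaussian initialization $w$, the following holds. For every loss $\mathcal L(w)=\ell(f_w(x_0))$ with $\ell'(f_w(x_0))\ne0$, every $\eta>0$ and every $f^*\in\mathcal N_s$, there is a teleportation $g$ such that*
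$$f_{w^+(g)}(x)=f^*(x)\qquad\text{for all }x\in[0,1]^d.$$

A single event covers all targets, and the equality holds on the whole cube. The step uses only one example, so all information about $f^*$ is stored in the choice of orbit point.

**Corollary 3.2** (Convergence in one step). *Consider $n$ distinct nonzero inputs in $[0,1]^d$, arbitrary real labels, and the square loss. Let $N,L\ge C(\sqrt n+d)$. With probability at least $1-e^{-cN}$, for every learning rate there is a teleportation after which SGD reaches zero training loss in one step and stays there.*

We outline the proof of Theorem 3.1, which is given in Appendices A and B. A teleportation can nearly freeze a layer except for one neuron $v$. The incoming weights of $v$ then change by $-t_uG_{vu}$, where $G$ is the gradient and the numbers $t_u>0$ are ours to choose.

We give some neurons, called *pumps*, very large activations. These keep almost all later neurons on one side of their kink, so the random layers carry a list of features linearly. Other neurons, called *gates*, each compute one neuron of the target.

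The main obstacle is the constraint $t_u>0$. A gate can read an arbitrary combination of the features only if certain vectors, whose signs are set by the gradient, positively span the feature space. We show that each pump scrambles the activation pattern enough to make this true. A second obstacle is that the first-layer pattern depends on all later weights through backpropagation. We remove this dependence by copying the input into new, dominant features. Finally, the implicit function theorem absorbs the small updates to the nearly frozen weights.

### 3.2 How large must the network be

**Proposition 3.3.** *Fix any LeakyReLU network with $H$ hidden neurons, any parameters, any gradient and any $\eta$. If every function in $\mathcal N_s$ equals some $f_{w^+(g)}$ on $[0,1]^d$, then $H\ge4\lfloor s/8\rfloor^2$.*

For $s\ge d$, Theorem 3.1 uses $O(s^2)$ hidden neurons, so it is optimal up to a constant factor.

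### 3.3 Computing the teleportation

The event in Theorem 3.1 is an explicit condition on $w$ and $x_0$, which we call *regularity* (Definition A.3).

**Proposition 3.4.** *Let $w$ be regular. Suppose that $\alpha$, $w$, $x_0$, the nonzero derivative $\ell'(f_w(x_0))$, the weights of $f^*$, and $\varepsilon>0$ are rational. In polynomial time one can compute a learning rate $\eta$ and a teleportation $g$ such that $|f_{w^+(g)}-f^*|\le\varepsilon$ on $[0,1]^d$.*

The algorithm solves a bounded number of linear programs per layer. Rounding a Gaussian initialization to polynomially many bits preserves regularity with high probability (Appendix C).

## 4 Teleportation and Generalization

### 4.1 The orbit contains both good and bad outcomes

**Corollary 4.1.** *Let the inputs have a density on $[0,1]^d$ and be labeled by $f^*\in\mathcal N_{s_0}$. Train with the square loss on $n$ distinct examples, starting with $x_0$. Take $s=s_0+3n$, and let $w$ be regular with $f_w(x_0)\ne f^*(x_0)$. For all $\eta,\varepsilon>0$, the orbit of $w$ contains two points from which SGD converges in one step to zero training loss. The first limit equals $f^*$. The second equals $-f^*$ outside a set of probability at most $\varepsilon$.*

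The two runs share the initial function, the data, the optimizer and the entire training-loss curve. Hence no rescaling-invariant property of the starting point can distinguish their outcomes. The same applies to any inspection of a model that only evaluates its function.

### 4.2 Teleporting before the data are seen

So far, whoever chooses $g$ must know the desired function. With a second teleportation, the learning can be left to SGD. We use inputs in $\{0,1\}^d\setminus\{0\}$, labels in $\{\pm1\}$, and the loss $\frac12(f-y)^2$. A *learner* is a Boolean circuit $\mathcal A$ that maps $T$ examples and a test input to a label.

**Theorem 4.2.** *Let $\mathcal A$ have size $S$, let $N,L\ge C(S+Td)$, and fix a first example $(x_0,y_0)$. With probability at least $1-e^{-cN}$, for every $\varepsilon>0$ and all sufficiently small $\eta$, there are teleportations $g^0,g^1$ with the following property. Apply $g^0$, take a step on $(x_0,y_0)$, apply $g^1$, and take $T$ ordinary SGD steps, all with learning rate $\eta$. For every sequence of $T$ examples, the resulting network satisfies*
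$$|f(x)-\mathcal A(x_1,y_1,\dots,x_T,y_T;x)|\le\varepsilon\qquad\text{for all }x\in\{0,1\}^d.$$

The teleportations do not depend on the last $T$ examples. This gives an unconditional separation.

**Corollary 4.3** (Exponential speedup). *Let $d=2^k-1$ with $k\ge2$. There is a distribution on $\{0,1\}^d$ such that the following hold for every target $y=2x_i-1$.*

1. *Without teleportation, SGD from a Gaussian initialization has expected classification error at least $\frac12-\frac{2T+1}{2d}$ after $T$ steps. This holds for every width, depth and learning-rate schedule.*
2. *With two teleportations that see only the first example, SGD on a network of width and depth $O(d\log(d/\delta))$ has zero error after $\lceil\log_2(d/\delta)\rceil+1$ steps, with probability at least $1-\delta-e^{-cN}$.*

## 5 Extensions to Other Optimization Algorithms

### 5.1 Mini-batches and full-batch gradient descent

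With several examples, the update to the first layer need not make it linear. We handle this by placing a hidden layer of width $d$ in front of the network.

**Theorem 5.1.** *Consider this architecture with $N\ge C(s+d+B)$ and $L\ge4(s+2d)+C$. Fix a batch of $B$ nonzero inputs and a compact set $X\subset\mathbb R^d$. With probability at least $1-e^{-cN}$, the following holds for every differentiable loss of the $B$ outputs whose gradient at $w$ has no zero entry. For every $f^*\in\mathcal N_s$ and all sufficiently small $\eta$, there is a teleportation $g$ with $f_{w^+(g)}=f^*$ on $X$.*

Almost surely, the condition on the gradient holds for all residual vectors outside finitely many hyperplanes. Taking the batch to be the training set shows that gradient descent can converge in one step to any interpolant in $\mathcal N_s$.

### 5.2 Standard optimizers

From zero state, the first step of momentum is an SGD step. The first step of AdaGrad, RMSProp or Adam, with the stabilizing constant set to zero and $0/0=0$, is a positive multiple of $-\operatorname{sign}\nabla\mathcal L$.

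**Proposition 5.2.** *Theorem 3.1 also holds for the update $w^+(g)=g\cdot w-\eta\operatorname{sign}\nabla\mathcal L(g\cdot w)$.*

## 6 Discussion

The rescaling orbit of a random network is often treated as redundant. We have shown that it contains a starting point for every small function, and that a constant fraction of its dimension can be used for this purpose. Any general guarantee about where training ends must therefore depend on the position within the orbit.

The results have limits. Our rescaling factors are extremely large, and the construction needs exact or polynomially long arithmetic. We make no claim about floating-point training or about teleportation that maximizes the gradient norm. The proof uses a scalar output and $\alpha>0$, so it does not cover plain ReLU. It also relies on a discrete step. It would be valuable to know whether polynomially bounded rescalings suffice, and whether one teleportation can steer gradient flow in a network of polynomial size.

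# Appendix

Appendix A contains the probabilistic argument, and Appendix B gives the deterministic construction for Theorem 3.1. Appendices C–E prove the remaining results. We write $\odot$ for the entrywise product and $P_A$ for the orthogonal projection onto a subspace $A$.

## A Regular initializations

Fix nonzero inputs $x_1,\dots,x_B$. For Theorem 3.1, $B=1$ and the input is $x_0$. Let $A^l\subset\mathbb R^N$ be the span of the activations $a^l(x_1),\dots,a^l(x_B)$ of the *initial* network. For any loss on this batch, the gradient $G_v$ with respect to the incoming weights of a neuron $v$ in layer $l+1$ lies in $A^l$.

### A.1 Positive spanning

**Definition A.1.** A matrix $M\in\mathbb R^{N\times m}$ is *spanning for* a subspace $A\subset\mathbb R^N$ if, for every $h\in A$ with no zero entry and every $y\ne0$, some index $u$ has $h_u(My)_u<0$.

This property is unchanged by positive scaling of the rows. It is also open in $M$, since there are finitely many sign vectors and the unit sphere is compact. For such $M$ and $h$,
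$$\{M^\top(t\odot h):t\in\mathbb R^N_{>0}\}=\mathbb R^m.\tag{1}$$
Indeed, the vectors $h_uM_u$, where $M_u$ is row $u$, lie in no closed half-space through the origin. Their nonnegative combinations therefore fill $\mathbb R^m$. Representing $-\sum_uh_uM_u$ in this way gives a vanishing combination with all coefficients at least one. Adding it to any nonnegative combination proves (1).

We use the following standard facts (see, e.g., Vershynin, 2018).

- For a class of sets of VC dimension $V$ and $N\ge C_\epsilon V$ independent samples, all empirical frequencies are within $\epsilon$ of their probabilities, except with probability $e^{-c_\epsilon N}$.
- A fixed Boolean combination of sets $\{h\ge a\}$, with $h$ in an $m$-dimensional space of functions and $a\in\mathbb R$, has VC dimension $O(m)$.
- An $N\times N$ standard Gaussian matrix has norm at most $3\sqrt N$, except with probability $e^{-N/2}$.

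**Lemma A.2** (A pump restores spanning). *There are $C_0,c_0>0$, depending only on $\alpha$, such that the following holds. Let $A=\operatorname{span}(a_1,\dots,a_B)\subset\mathbb R^N$, let $F\in\mathbb R^{N\times m}$ have full column rank, and let $N\ge C_0(m+B)$. Let $\zeta\in\{\pm1\}$, and let $i$ satisfy $\|P_Ae_i\|^2\le1/2$. For independent Gaussian matrices $W,W'$, put*
$$D=\operatorname{diag}\sigma'(\zeta We_i),\qquad a_b'=\sigma(Wa_b),\qquad a_b''=\sigma(W'a_b').$$
*With probability at least $1-e^{-c_0N}$, the matrix $W'DWF$ is spanning for $\operatorname{span}(a_1'',\dots,a_B'')$.*

*Proof.* By homogeneity we may assume unit variances. Let $E$ be the column space of $F$, and let $A'=\operatorname{span}(a'_1,\dots,a'_B)$.

*Step 1: $DWE$ makes a constant angle with $A'$.* For a unit vector $e\in E$, $\beta\in\mathbb R^B$, and a standard Gaussian vector $\xi$, define
$$Y_e(\xi)=\sigma'(\zeta\xi_i)\langle\xi,e\rangle,\qquad h_\beta(\xi)=\sum_b\beta_b\,\sigma(\langle\xi,a_b\rangle).$$
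Evaluated at the rows of $W$, these give the entries of $DWe$ and of $\sum_b\beta_ba_b'$.

Let $\nu$ be the unit vector along $P_{A^\perp}(\zeta e_i)$. Write $\xi=\xi_0+\gamma\nu$ with $\xi_0\perp\nu$, and let $\xi^*=\xi_0-\gamma\nu$. Then $\xi^*$ has the same law as $\xi$, and $h_\beta(\xi^*)=h_\beta(\xi)$. We have
$$\zeta\xi_i=\mu+\rho\gamma,\qquad\langle\xi,e\rangle=\mu'+\rho'\gamma.$$
Here $\rho\ge1/\sqrt2$, and $\mu,\mu'$ are centered Gaussians, independent of $\gamma$, with variances $1-\rho^2$ and $1-\rho'^2$.

The event $\rho\gamma>|\mu|$ has probability at least $1/4$. On this event,
$$Y_e(\xi)-Y_e(\xi^*)=(1-\alpha)\mu'+(1+\alpha)\rho'\gamma.$$
The right side is a centered Gaussian with variance at least $(1-\alpha)^2$. Put $c_1=(1-\alpha)/16$. This Gaussian lies in $(-2c_1,2c_1)$ with probability at most $1/8$. Hence $|Y_e(\xi)-Y_e(\xi^*)|\ge2c_1$ with probability at least $1/8$. By the triangle inequality and symmetry,
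$$\mathbb P\big(|Y_e(\xi)-h_\beta(\xi)|\ge c_1\big)\ge1/16.$$

These events form a class of VC dimension $O(m+B)$. So, except with probability $e^{-cN}$, each contains at least $N/32$ rows of $W$. Then $\operatorname{dist}(DWe,A')\ge c_1\sqrt{N/32}$ for every unit $e\in E$, while $\|DWe\|\le3\sqrt N$. Thus $DW$ is injective on $E$, and with $\lambda=(1-\alpha)/300$,
$$\|P_{A'^\perp}e'\|\ge\lambda\|e'\|\qquad\text{for all }e'\in DWE.$$

*Step 2: both signs occur.* Condition on such a $W$. Let $s_\beta(\xi)$ be the sign of $\sum_b\beta_b\sigma(\langle\xi,a_b'\rangle)$, taken to be $+1$ at zero. It depends only on $P_{A'}\xi$. For a unit vector $e'\in DWE$, the variable $\langle\xi,P_{A'^\perp}e'\rangle$ is symmetric and independent of $P_{A'}\xi$. Therefore
$$\mathbb P\big(s_\beta(\xi)\langle\xi,e'\rangle<0\big)\ge\tfrac12\,\mathbb P\big(|\langle\xi,P_{A'^\perp}e'\rangle|>|\langle\xi,P_{A'}e'\rangle|\big)=\tfrac1\pi\arcsin\|P_{A'^\perp}e'\|\ge\tfrac\lambda\pi.$$
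These events also form a class of VC dimension $O(m+B)$. Except with probability $e^{-cN}$, each contains a row of $W'$. This is the spanning property. ∎

### A.2 Blocks and plans

Put $k_0=\lceil2/c_0\rceil$ and $J=d+k_0+s+1$. Assume $L\ge4J+1$ and $N\ge C(s+d+B)$. For $j=1,\dots,J$, let $l_j=L-2-4(J-j)$, so that $l_1\ge3$. Block $j$ consists of four layers.

- Layer $l_j$ contains the *pump*. This is the first neuron $i_j$ that minimizes $\|P_{A^{l_j}}e_i\|^2$. The minimum is at most $B/N\le1/2$.
- Layer $l_j+1$ is a mixing layer.
- Layer $l_j+2$ is the *reading layer*.
- Layer $l_j+3$ contains the *gate*, its first neuron. The gate of block $J$ is the output.

The first $d+k_0$ blocks are *early*, and the last $s+1$ are *late*.

A *plan* consists of signs $\omega\in\{\pm1\}^N$, signs $\zeta\in\{\pm1\}^J$, and a set $U\subset\{1,\dots,J-1\}$. The pumps and the gates of blocks in $U$ are *special*. All other hidden neurons are *ordinary*.

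A plan determines matrices $F^l$, each with a distinguished column $\kappa^l$ called the *carrier*. Start with
$$F^1=\operatorname{diag}\sigma'(\omega)\,[\,\omega,\ W^1\,]\in\mathbb R^{N\times(d+1)},$$
whose first column is the carrier. For $l\ge2$, form
$$D^lW^lF^{l-1},\qquad D^l=\operatorname{diag}\sigma'(W^l\kappa^{l-1}).$$
If layer $l$ has no special neuron, this is $F^l$. If it has a special neuron $i$, set row $i$ to zero and append a column. For a gate the new column is $e_i$. For the pump of block $j$ it is $\zeta_je_i$, and it becomes the carrier. In every other layer, the carrier keeps its column index.

For $l\ge l_1$, let $\hat F^l$ be $F^l$ without its first $d+1$ columns. From layer $l_1$ on, the carrier is a column of $\hat F^l$. Hence **$\hat F^l$ does not depend on $\omega$**.

**Definition A.3.** The initialization is *regular* if the following hold.

1. At each batch input, every preactivation is nonzero, and so is the derivative of the output with respect to every bias. For every plan, each $F^l$ has full column rank and each $W^l\kappa^{l-1}$ has no zero entry.
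2. For every plan, $F^{l_j+2}$ is spanning for $A^{l_j+2}$ in at least $d+1$ early blocks.
3. For every plan, $\hat F^{l_j+2}$ is spanning for $A^{l_j+2}$ in every late block.

**Proposition A.4.** *A Gaussian initialization is regular with probability at least $1-e^{-cN}$.*

*Proof.* For a fixed activation pattern, the preactivations and derivatives in item 1 are nonzero polynomials in the weights. For a fixed plan, $F^{l-1}$ is independent of $W^l$ and has $m\le d+1+2J<N$ columns. If it has full column rank, then almost surely any $m$ rows of $W^lF^{l-1}$ are independent and $W^l\kappa^{l-1}$ has no zero entry. So item 1 holds almost surely, by induction.

Fix a plan and condition on $W^1,\dots,W^{l_j}$. The carrier in layer $l_j$ is $\zeta_je_{i_j}$, and the next two layers contain no special neuron. Lemma A.2 therefore applies to both $F^{l_j}$ and $\hat F^{l_j}$. Each of the two spanning conditions for block $j$ fails with conditional probability at most $e^{-c_0N}$, and each is determined by the weights up to layer $l_j+2$.

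If item 2 fails for this plan, at least $k_0$ early blocks fail. This has probability at most $2^Je^{-c_0k_0N}\le2^Je^{-2N}$. There are at most $2^N4^J$ plans. For item 3 the signs $\omega$ are irrelevant, so only $4^J$ plans need to be considered. The total failure probability is at most
$$2^N8^Je^{-2N}+J4^Je^{-c_0N}\le e^{-cN}.\qquad∎$$

## B Teleportation and one step of SGD

This section proves Theorem 3.1 for every regular $w$. Let $X=[0,1]^d$. Write $G_{vu}$ and $\delta_v$ for the derivatives of $\mathcal L$ at $w$ with respect to $W_{vu}$ and $b_v$. Then $G_{vu}=\delta_va_u(x_0)$. By regularity, all $\delta_v$ are nonzero, and so are all $G_{vu}$ above the first layer.

Put $p_v=g_v^2$. By the chain rule, $g^{-1}\cdot w^+(g)$ has parameters
$$W_{vu}-\eta\frac{p_u}{p_v}G_{vu},\qquad b_v-\frac\eta{p_v}\delta_v.\tag{2}$$
It computes the same function as $w^+(g)$, so we work with (2). We call $\eta p_u/p_v$ and $\eta/p_v$ the *rates*.

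Since $\max(z,0)=(\sigma(z)-\alpha z)/(1-\alpha)$, we may rewrite $f^*$ as a feedforward network of $\sigma$-neurons. We pad it to have exactly $s$ of them.

### B.1 An idealized step

In the first layer, set $p_u=\eta|\delta_u|/\Lambda_0$ and $\omega_u=-\operatorname{sign}\delta_u$, where $\Lambda_0>0$ is chosen below. By (2), the new preactivations are
$$\omega_u\phi_0(x)+\langle W^1_u,x\rangle,\qquad\phi_0(x)=\Lambda_0(1+\langle x_0,x\rangle)\ge\Lambda_0.$$
The linear combinations of the *input features* $(\phi_0,x)$ are exactly the affine functions of $x$.

Given a plan and positive vectors $t^l$, the *ideal step* makes this first-layer update. For each special neuron and for the output, say $v$ in layer $l+1$, it also replaces $W_{vu}$ by $W_{vu}-t^l_uG_{vu}$ for every ordinary $u$. It changes nothing else.

**Proposition B.1.** *There are a plan, a number $\Lambda_0$ and positive vectors $t^l$ such that the network after the ideal step computes $f^*$ on $X$. On $X$, every ordinary preactivation has constant sign and absolute value at least one.*

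*Proof.* Let $\phi$ list the input features, followed by the activations of the special neurons in order. For pump $j$, we list $\zeta_j$ times its activation. We will maintain the identity $a^l=F^l\phi$, where $\phi$ is truncated to the features created so far.

The following observation keeps this identity true. Because $W^l\kappa^{l-1}$ has no zero entry, there is a constant $K$, depending only on $w$ and $x_0$, with this property. Suppose the carrier feature *dominates*, meaning that it is at least $K$ times one plus the sum of the absolute values of the other features. Then each entry of $W^lF^{l-1}\phi$ has the sign of the corresponding entry of $W^l\kappa^{l-1}$ and has absolute value at least one. So $\sigma$ acts as $D^l$ on the ordinary neurons. The same holds in layer 1, with signs $\omega$.

*Step 1: the plan.* We have already chosen $\omega$. Go through the blocks in order. Neuron 2 of layer $l_j-1$ is ordinary, and we set
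$$\zeta_j=-\operatorname{sign}\big(G_{i_j2}\,\kappa^{l_j-1}_2\big).$$
Put an early block into $U$ if $F^{l_j+2}$ is spanning and fewer than $d+1$ blocks have been put in. Put every late block $j<J$ into $U$. Each decision uses only earlier decisions. Item 2 of Definition A.3, applied to the finished plan, shows that $U$ contains exactly $d+1$ early blocks.

*Step 2: the intended values of the gates.* Choose $\Lambda_0$ so that $\phi_0$ dominates $x$ on $X$. The $d+1$ early gates are to compute
$$\psi=\Lambda\,(1,\ 1+x_1,\ \dots,\ 1+x_d).$$
These values are positive, so the intended preactivations are also $\psi$. They are linear in the input features. Conversely, $(\phi_0,x)=\Lambda^{-1}Q\psi$ for a matrix $Q$ that does not depend on $\Lambda$.

Let $\hat\phi$ be $\phi$ without the input features. Once the early gates are correct, this substitution gives, in the reading layer of each late block,
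$$F^{l_j+2}\phi=M_j\hat\phi,\qquad M_j=\hat F^{l_j+2}+O(1/\Lambda).$$
By item 3 and openness, we can fix $\Lambda$ so large that every such $M_j$ is spanning. For early $j\in U$, put $M_j=F^{l_j+2}$.

The $s$ late hidden gates are to compute the neurons of $f^*$, and the output is to compute $f^*$. Their intended preactivations are linear in $\psi$ and in the earlier late gates. Thus each $j\in U\cup\{J\}$ has a desired coefficient vector $q_j^*$. It is taken with respect to $\phi$ for early $j$ and $\hat\phi$ for late $j$, and it vanishes on all pump features.

*Step 3: the gates.* Let $v$ be the gate of such a block. Its reading layer has only ordinary neurons. By (1), we can choose $t^{l_j+2}>0$ with
$$M_j^\top\big(W_v-t^{l_j+2}\odot G_v\big)=q_j^*.\tag{3}$$
The gate then takes its intended value, provided the preceding layers behave as claimed.

*Step 4: the pumps.* Proceed through the blocks in order. For pump $j$, set $t^{l_j-1}_2=\Gamma_j$ and all other entries of $t^{l_j-1}$ equal to one. Its preactivation is a bounded function that does not depend on $\Gamma_j$, minus $\Gamma_jG_{i_j2}\,a^{l_j-1}_2(x)$.

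By induction, $a_2^{l_j-1}(x)$ has the sign of $\kappa_2^{l_j-1}$ and absolute value at least $\alpha$. So the new carrier feature tends to $+\infty$ uniformly on $X$ as $\Gamma_j\to\infty$. Choose $\Gamma_j$ so that it dominates all earlier features together with the intended value of gate $j$, if that gate is used. None of these depends on $\Gamma_j$. This maintains $a^l=F^l\phi$ up to and including the next pump layer, and completes the induction. ∎

### B.2 From the ideal step to an exact one

Set $t^l=(1,\dots,1)$ for the layers where it has not been specified. For $2\le l\le L$ and $\tau>0$, let
$$p_u=\tau^{-l}t^l_u\quad(u\text{ ordinary in layer }l),\qquad p_v=\eta\,\tau^{-(l-1)}\quad(v\text{ special in layer }l).\tag{4}$$
Keep the first layer as in Section B.1. The rates into a neuron $v$ of layer $l\ge2$ are as follows.

| Parameter | Rate |
|---|---|
| ordinary $u$ to special $v$ | $t_u$ |
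| ordinary $u$ to ordinary $v$ | $\eta\tau t_u/t_v$, or $\eta p_u\tau^2/t_v$ if $l=2$ |
| special $u$ to ordinary $v$ | $\eta^2\tau^2/t_v$ |
| special $u$ to special $v$ | $\eta\tau$ |
| bias of ordinary $v$ | $\eta\tau^l/t_v$ |
| bias of special $v$ | $\tau^{l-1}$ |
| output weights | $\eta\tau^{-L}t_u$ |
| output bias | $\eta$ |

The updated hidden parameters are therefore smooth in $(\tau,t)$ up to $\tau=0$, where they equal those of the ideal step.

Let $t^0$ be the vectors from Proposition B.1, with one change. Using (1), replace $t^L$ by a positive solution of
$$M_J^\top(t^L\odot G_{\rm out})=0.$$
This does not affect the hidden layers of the ideal network. For $(\tau,t)$ near $(0,t^0)$, all ordinary preactivations keep their signs on the compact set $X$. Hence
$$a^l=F^l(\tau,t)\,\phi\quad\text{on }X,$$
where $\phi$ now lists the *actual* activations of the special neurons after the input features. The matrix $F^l(\tau,t)$ is given by the recursion of Section A.2, with the same $D^l$ and the updated weights. The biases are included by writing the constant function in terms of the input features. This matrix is smooth in $(\tau,t)$, and $F^l(0,t)=F^l$.

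Let $q_j(\tau,t)$ be the resulting coefficient vector of the preactivation of gate $j$. For late $j$, we make the formal substitution $(\phi_0,x)=\Lambda^{-1}Q\psi$. Consider the equations
$$q_j(\tau,t)-q_j^*=0\quad(j\in U),\qquad\frac{\tau^L}{\eta}\big(q_J(\tau,t)-q_J^*\big)=0.\tag{5}$$
Their left sides extend smoothly to $\tau=0$. There they equal
$$M_j^\top(W_v-t^{l_j+2}\odot G_v)-q_j^*\qquad\text{and}\qquad-M_J^\top(t^L\odot G_{\rm out}),$$
and they vanish at $t^0$. Each depends only on the vector $t^{l_j+2}$ of its own reading layer, and is a surjective affine function of that vector. By the implicit function theorem, (5) has a positive solution $t(\tau)$ near $t^0$ for all small $\tau>0$.

For this solution, the early gates compute $\psi$ exactly, because their vectors $q_j^*$ involve only the input features. The substitution is therefore valid. By induction, the late gates compute the neurons of $f^*$, and the output equals $f^*$ on $X$. Taking $g=\sqrt p$ and applying Proposition A.4 proves Theorem 3.1. ∎

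**Remark B.2.** Suppose instead that we keep all the vectors $t^l$ of Proposition B.1 and take $\eta=\tau^L$ in (4). The output weights then have rates $t_u^L$, and the output bias has rate $\tau^L$. So all parameters in (2) converge to those of the ideal network, with error $O(\tau)$.

## C Size, computation and interpolation

We use Theorem 3.1 of Yun et al. (2019). A ReLU network with two hidden layers of widths $d_1,d_2$ can fit any $n\le4\lfloor d_1/4\rfloor\lfloor d_2/4\rfloor$ distinct inputs with any labels in $[-1,1]$.

**Proof of Corollary 3.2.** After scaling the output, this result gives an interpolant in $\mathcal N_s$ with $s=O(\sqrt n)$. Almost surely the first residual is nonzero, so Theorem 3.1 applies. After the step all residuals vanish, and so do all later gradients. ∎

**Proof of Proposition 3.3.** Fix $n=4\lfloor s/8\rfloor^2$ distinct points in the cube. By (2), the map from $g\in\mathbb R_{>0}^H$ to the values of $f_{w^+(g)}$ at these points is locally Lipschitz. Its image contains $[-1,1]^n$. A locally Lipschitz map cannot increase Hausdorff dimension, so $H\ge n$. ∎

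**Proof of Corollary 4.1.** For the first point, apply Theorem 3.1 to $f^*$. For the second, choose a direction $\nu$ along which the training inputs have distinct projections. Let $\Delta_i$ be a narrow tent function of $\langle\nu,x\rangle$ that equals one at $x_i$. It uses three neurons. Apply Theorem 3.1 to
$$-f^*+2\sum_if^*(x_i)\Delta_i.$$
For narrow tents this function interpolates the data, and the supports of the tents have total probability at most $\varepsilon$. ∎

**Proof of Proposition 3.4.** We follow Proposition B.1 and Remark B.2. Here "poly" denotes a polynomial in the input length.

The gradient and the matrices $F^l$ are obtained from products of at most $L+1$ input matrices, so they have polynomial bit length. For $B=1$, spanning can be tested by a rank computation and a linear program. The plan is therefore computable in polynomial time.

The numbers $K$ and $\Lambda_0$, and the activations of $f^*$ on $X$, are at most $2^{\rm poly}$. A rational polytope that contains the origin in its interior contains a ball of radius $2^{-\rm poly}$ about it. Applying this to the signed rows of $\hat F^{l_j+2}$ shows that $\Lambda=2^{\rm poly}$ suffices.

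Each equation (3) is solved by linear algebra, after which we add a multiple of a positive null vector found by linear programming. These equations do not involve the pump sizes. Each pump needs to exceed the previous bound on the features by a factor of at most $2^{\rm poly}$, with the same polynomial in every block. So all ideal parameters have polynomial bit length.

The actual parameters differ from the ideal ones by at most $2^{\rm poly}\tau$. Near the ideal parameters, the output is $2^{\rm poly}$-Lipschitz in the parameters, uniformly on $X$. Thus $\tau=2^{-\rm poly}$ suffices, and it is enough to compute $g=\sqrt p$ to relative accuracy $2^{-\rm poly}$. ∎

**Rounding.** For $B=1$, regularity is determined by the signs of $2^{\rm poly}$ polynomials in the weights, each of polynomial degree. To list them, enumerate all plans, pump indices and activation patterns. For each, take the quantities in item 1, the differences of squared activations, and the maximal minors of $F^l$ and $\hat F^l$.

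Now round the weights one at a time to a grid of mesh $h$. With the other weights fixed, a polynomial of degree $D$ either vanishes identically or has at most $D$ roots. Its sign can change only if the current weight lies within $h$ of a root. For inverse-polynomial variances, a union bound shows that rounding affects regularity with probability at most $2^{\rm poly}h$.

## D Teleporting before the data are seen

**Proof of Theorem 4.2.** We build a target network that records examples in some of its biases, and then arrange for only those biases to train.

*The target.* For $1\le k\le T$ and $0\le i\le d$, introduce a memory neuron with bias offset $\theta_{k,i}$, initially zero. Its activation is $\sigma(4+\theta_{k,i})=4+\theta_{k,i}$, which later neurons read directly. The offsets will take values in $\{0,-1,-3\}$.

The function $\chi(z)=\max(3z-1,0)-\max(3z-2,0)$ is locally constant at every integer. It equals zero at integers $z\le0$ and one at integers $z\ge1$. The bit $\chi(-\theta_{k,i})$ tells whether a cell has been written, and $\chi(-\theta_{k,0}-1)$ tells whether $\theta_{k,0}=-3$. Boolean operations are implemented by $\chi(a+b-1)$ and $1-a$.

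Write $\bar x=(1,x)$, indexed from zero. Using $O(S+Td)$ neurons, compute the following quantities.

- The bit $\gamma_{k,i}$ equals one exactly when $\bar x_i=1$ and $k$ is the first index with $\theta_{k,0}=0$.
- The value $o$ equals $2$ if $\theta_{T,0}=0$. Otherwise it equals the prediction of $\mathcal A$ on $x$, given the examples decoded from the memory.

Both have zero derivative with respect to $\theta$. The output is
$$o+\sum_{k,i}\big[\max(\theta_{k,i}-1+2\gamma_{k,i},\,0)-\gamma_{k,i}\big].$$

Suppose that only $\theta$ is trained, with rate one, and that exactly $k-1$ examples have been stored. Every term of the sum is zero, so the output is $2$. Its derivative with respect to $\theta_{k,i}$ is $\bar x_i$, and its derivatives with respect to the other cells vanish. A step on $(x,y)$ therefore sets
$$\theta_{k,i}=-(2-y)\,\bar x_i,$$
which stores both $x$ and $y$. After $T$ steps, all $\gamma_{k,i}$ vanish and the output is the prediction of $\mathcal A$. No preactivation is zero at any of these states, for any Boolean input.

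*The two teleportations.* Almost surely $f_w(x_0)\ne y_0$. Apply Proposition B.1 to this target at $\theta=0$. In Step 4, choose the pumps to dominate for all offsets in $[-4,1]$. Equations (3) do not involve $\theta$. So the ideal network, with $\theta$ added to the biases of the memory gates, computes the target as a function of both $x$ and $\theta$ near all the states above.

Let $g^0$ be the teleportation of Remark B.2. Choose $g^1$ so that the composite $g^1g^0$ has $p=\eta$ on the memory gates and $p=\sqrt\eta$ on all other hidden neurons. By (2), in the following steps the memory biases have rate one, and every other parameter has rate at most $\sqrt\eta$ when $\eta\le1$.

As $\eta\to0$, the starting parameters converge to the ideal network, and the rates converge to those of training $\theta$ alone. The network is smooth near every state of this limiting trajectory. By induction, the $T$ iterates converge to it. There are finitely many example sequences and test inputs, so the convergence is uniform. ∎

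**Proof of Corollary 4.3.** Index the coordinates by the nonzero vectors $i\in\mathbb F_2^k$. For nonzero $a\in\mathbb F_2^k$, let $x^a_i=\langle a,i\rangle\bmod2$. Use the uniform distribution on these $d$ points. They have squared norm $2^{k-1}$ and pairwise inner products $2^{k-2}$. Each target has $(d+1)/2$ positive points and $(d-1)/2$ negative points.

For item 1, condition on the training sequence and take two unseen points. The reflection $R$ that exchanges them fixes all the other points. Replacing $W^1$ by $W^1R$ preserves the law of the initialization and commutes with every SGD step on this sequence. So all unseen points are classified as positive with the same probability. The expected number of errors is at least the size of the smaller unseen class, which is at least $(d-1)/2-T$.

For item 2, let $\mathcal A$ predict with the first coordinate that is consistent with the $T$ examples. This circuit has size $O(Td)$. A wrong coordinate agrees with the target on less than half of the points, so $\mathcal A$ fails with probability at most $d2^{-T}$. Take $T=\lceil\log_2(d/\delta)\rceil$ and apply Theorem 4.2 with $\varepsilon=1/2$. ∎

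## E Other optimization algorithms

**Proof of Theorem 5.1.** Call the additional layer layer 0, and let $y$ be its activation. Almost surely $W^0$ is invertible. Condition on $W^0$ and apply Proposition A.4 to the remaining network, with batch inputs $\sigma(W^0x_b)$ and with $s+d$ in place of $s$. We make three changes to Appendix B.

First, put $\eta=\tau^2$. Take $p=\tau$ in layer 0 and $p_u=\eta|\delta_u|/\Lambda_0$ in layer 1, where $\delta_u$ is the bias gradient of the batch loss. The parameters of layer 0 have rate $\tau$, and the weights into layer 1 have rate $\tau\Lambda_0/|\delta_u|$. The biases of layer 1 move by exactly $\omega_u\Lambda_0$.

Second, take the input features to be $(\Lambda_0,y)$, where $y$ is the actual activation of the updated layer 0. The early gates compute $\Lambda(1,r+y_1,\dots,r+y_d)$, where $r$ makes these values positive on $X$ for all small $\tau$. The matrix $F^1(\tau)$ is smooth in $\tau$ and equals $F^1$ at $\tau=0$.

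Third, use $d$ of the late gates to recover the input. If $W^0(\tau)$ and $b^0(\tau)$ are the updated parameters of layer 0, then for small $\tau$
$$x=W^0(\tau)^{-1}\Big(y-(\alpha^{-1}-1)\max(-y,0)-b^0(\tau)\Big).$$
So $f^*$ is a network in $y$ with $s+d$ neurons, and its desired coefficients $q_j^*(\tau)$ are smooth in $\tau$.

Each gradient row $G_v$ lies in the appropriate space $A^l$ and has no zero entry, so (1) applies. Proposition B.1 holds at $\tau=0$ with the same proof. The hidden rates in Section B.2 remain smooth when $\eta=\tau^2$, and the multiplier in the last equation of (5) becomes $\tau^{L-2}$. The implicit function theorem gives an exact solution for every sufficiently small $\tau$, and hence for every sufficiently small $\eta$. ∎

**Proof of Proposition 5.2.** Rescaling preserves the sign of each gradient entry. For the sign update, (2) therefore holds with $p=g$ and with $G,\delta$ replaced by their signs. In the first layer, this replaces $x_0$ in $\phi_0$ by $\operatorname{sign}(x_0)\in\{0,1\}^d$, so we still have $\phi_0\ge\Lambda_0$ on $X$. In the other layers, the proof uses the gradient only through the nonvanishing of its entries and through (1), which depends only on signs. The rest of Appendix B is unchanged. ∎
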